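# Tight Worst-Case Bounds on Lookahead Exploration for Percentile Optimization in MDPs with Independent Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Delage and Mannor (2007) explore an uncertain Markov decision process by buying the observation that most increases, in expectation, the optimal $\eta$-percentile of the return. A natural way to improve this greedy rule is to plan $k$ observations at a time. We determine what this gains in the worst case over MDPs with $n$ state-action pairs, known transitions, and independent Gaussian reward priors whose variances are at most the unit variance of the observation noise. Let $n$ be large, and let the target loss $\varepsilon\le 1/20$ in normalized return not be exponentially small in $n$. The best strategy needs $\Theta(n/\varepsilon^2)$ observations. For every depth $k$ up to a small constant fraction of that number, repeatedly executing an optimal adaptive plan of $k$ observations needs $\exp(\Theta(n^2/(k\varepsilon^2)))$ observations for fixed $\eta>1/2$, and $\exp(\Theta(n))$ for $\eta=1/2$. The lower bounds hold with discount $1/2$ and at most two actions per state, even if the rule replans after every observation.

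## 1. Introduction

When the rewards of a Markov decision process (MDP) are uncertain, it is often possible to measure some of them before committing to a policy. Delage and Mannor (2007) score a Gaussian belief by the best return that a policy can guarantee with probability $\eta$, and show that this score is the value of a second order cone program. They then select measurements by their value of information (Howard, 1966), the expected increase of the score. They point out that one would ideally evaluate sequences of observations, and they adopt a one-step rule for tractability.

At $\eta=1/2$ the one-step rule is known as the knowledge gradient. It is consistent for selection problems (Frazier et al., 2008) and has been extended to linear programs (Ryzhov & Powell, 2012). Risk-averse versions were studied by Ryzhov et al. (2012) and Defourny et al. (2015). Finite-time analyses treat selection among separate alternatives, either under a submodularity assumption (Wang & Powell, 2018) or after a random initial period (Li & Gao, 2022). These results do not say how the number of observations grows with the size of an MDP, or how far it can be reduced by looking ahead.

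In this paper we answer both questions for known transitions and independent Gaussian rewards. For $n$ and $\varepsilon$ as in the abstract, the worst-case number of observations needed to reach expected loss $\varepsilon$ is as follows.

| Strategy | $\eta=1/2$ | fixed $\eta\in(1/2,1)$ |
|---|---|---|
| One-step value of information | $\exp\Theta(n)$ | $\exp\Theta(n^2/\varepsilon^2)$ |
| Repeated optimal plans of length $k\le cn/\varepsilon^2$ | $\exp\Theta(n)$ | $\exp\Theta(n^2/(k\varepsilon^2))$ |
| Best strategy | $\Theta(n/\varepsilon^2)$ | $\Theta(n/\varepsilon^2)$ |

Lookahead therefore remains exponentially wasteful until a single plan is, up to a constant factor, long enough to solve the whole problem.

Section 2 defines the model. Section 3 constructs the hard instances. Section 4 proves the matching upper bounds, and Section 5 discusses earlier work and the limits of the results.

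## 2. Background

Fix $\eta\in[1/2,1)$ and let $\kappa=\Phi^{-1}(\eta)$, where $\Phi$ is the standard normal distribution function. Constants $c,C>0$, and the meaning of "$n$ large", depend only on $\eta$. We write $Z$ for a standard normal variable or vector and $\|\cdot\|$ for the Euclidean norm. Products such as $\sigma\rho$ are coordinatewise.

### 2.1. The Percentile MDP Problem

Consider a discounted MDP with known transitions, a known initial distribution, discount $\alpha$, and $n$ state-action pairs. States may have different numbers of actions, and smaller MDPs can be padded with unreachable pairs. A stationary policy has the normalized occupancy vector

$$\rho_j=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P(\text{pair } j \text{ is used at time } t).$$

These vectors form a polytope $K$ inside the probability simplex. Its vertices come from deterministic policies, so there are at most $2^n$ of them. With reward vector $r$, the normalized return is $r\cdot\rho$ and the optimal return is $h(r)=\max_{\rho\in K}r\cdot\rho$.

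A *belief* $b=(\mu,\sigma)$ states that the $r_j\sim N(\mu_j,\sigma_j^2)$ are independent. The $\eta$-percentile of the return of $\rho$, and its optimal value, are

$$g_b(\rho)=\mu\cdot\rho-\kappa\|\sigma\rho\|,\qquad G(b)=\max_{\rho\in K}g_b(\rho).$$

An *instance* is an MDP together with a prior belief that has $0\le\sigma_j\le1$ for all $j$.

### 2.2. The Exploration Problem

Any pair $j$ can be observed, which returns $r_j$ plus independent $N(0,1)$ noise. We think of each pair's noise sequence as drawn in advance. Given the past, an observation of $j$ changes the belief by

$$\mu_j\to\mu_j+s_jZ,\qquad \sigma_j^2\to\sigma_j^2-s_j^2,\qquad s_j^2=\frac{\sigma_j^4}{1+\sigma_j^2}.\tag{1}$$

The *residual loss* of a belief is $\ell(b)=\mathbb E\,h(\mu+\sigma Z)-G(b)$. It satisfies $0\le\ell(b)\le D:=\sqrt n+\kappa$. The loss of a strategy after $N$ observations is

$$L_N=\mathbb E\,\ell(b_N)=\mathbb E\,h(r)-\mathbb E\,G(b_N).$$

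Let $N^*(n,\varepsilon)$ be the least $N$ such that every instance with $n$ pairs admits a strategy with $L_N\le\varepsilon$.

**Lemma 2.1:** *(a) Under any strategy, the maximum of $g_{b_t}$ over a fixed closed subset of $K$ is a submartingale. In particular, $\ell(b_t)$ is a supermartingale.*

*(b) Let $S$ be a finite sum of increments, each centered Gaussian given the past, whose conditional variances total at most $v$. Then $\mathbb E f(S)\le\mathbb E f(\sqrt vZ)$ for every convex $f$.*

*Proof.* (a) The mean is a martingale and $\sigma$ never increases. Hence each $g_{b_t}(\rho)$ is a submartingale, and so is their maximum.

(b) Append a Gaussian increment that brings the total conditional variance to exactly $v$. The new sum $S'$ has $\mathbb E e^{\beta S'}=e^{\beta^2v/2}$ for all $\beta$, so it is $N(0,v)$. Apply Jensen's inequality to the appended increment. ∎

We also use the standard estimates

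$$\mathbb E(wZ-x)_+\le w\,e^{-x^2/(2w^2)}\quad(x\ge0,\ w>0),\qquad \mathbb P(Z\ge z)\ge e^{-z^2}\quad(z\ge2).\tag{2}$$

### 2.3. The Lookahead Rules

A *plan* of length $k$ chooses $k$ observations adaptively. Its *value* is the expected increase of $G$. Let $U_k(b)$ be the largest such value at belief $b$. It is attained by backward induction, and it is nondecreasing in $k$ by Lemma 2.1(a).

Before each observation, a *depth-$k$ rule* picks a horizon $k'\in\{1,\dots,k\}$ in any way and makes the first observation of an optimal plan of length $k'$. Always picking $k'=k$ gives receding-horizon control. Picking $k,k-1,\dots,1$ cyclically gives the *block rule*, which executes an optimal plan to its end and then starts a new round. For $k=1$, both are the rule defined by Equation (7) of Delage and Mannor (2007).

Let $N_k(n,\varepsilon)$ be the least $N$ such that the block rule has $L_N\le\varepsilon$ on every instance with $n$ pairs. All our bounds hold however ties are broken. We study the range

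$$n\text{ large},\qquad e^{-c_0n}\le\varepsilon\le\tfrac1{20},\qquad 1\le k\le c_0\,n/\varepsilon^2,\tag{3}$$

where $c_0=10^{-7}$. Constants have not been optimized.

## 3. Lower Bounds under Limited Lookahead

The hard instances have two branches. The right branch holds valuable information, spread so thinly that a short plan gains almost nothing from it. The left branch offers gains that are tiny but still larger, and it keeps offering them for an exponentially long time.

### 3.1. A Two-Branch MDP

Let $\alpha=1/2$ and $m=\lfloor(n-7)/5\rfloor$. The initial state is never revisited and has two actions, *left* and *right*. Right has known reward $0$ and leads to one of $m$ absorbing *rooms*, chosen uniformly. Room $i$ has two actions, one with known reward $0$ and one with reward $r_i\sim N(0,(20\varepsilon)^2)$. The best return from going right is

$$W(r)=\frac1{2m}\sum_{i=1}^m(r_i)_+,\qquad\text{with}\qquad \mathbb E\,W(r)=\frac{10\varepsilon}{\sqrt{2\pi}}>3.98\,\varepsilon .$$

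Put

$$\Lambda=\frac{m^2}{80000\,k\varepsilon^2}.$$

For large $n$, the condition $k\le c_0n/\varepsilon^2$ gives $\Lambda\ge5m$.

**Lemma 3.1:** *Suppose that $\Lambda\ge5m$ and that no room has been observed. After any plan of at most $k$ observations, the posterior mean $\mu'$ satisfies*

$$\mathbb E\,(W(\mu')-\varepsilon)_+\le\varepsilon e^{-\Lambda/2}.$$

*Proof.* We have $W(\mu')=\max_I S_I$, where $S_I=\frac1{2m}\sum_{i\in I}\mu_i'$ and $I$ ranges over sets of rooms. Each $S_I$ starts at zero. By (1), one observation moves it with standard deviation at most $200\varepsilon^2/m$. Its total conditional variance is therefore at most

$$v=40000k\varepsilon^4/m^2=\varepsilon^2/(2\Lambda).$$

Lemma 2.1(b) and (2) give $\mathbb E(S_I-\varepsilon)_+\le\varepsilon e^{-\Lambda}$. Sum over the $2^m\le e^{\Lambda/2}$ sets. ∎

The left branch will contain exactly one uncertain reward, $r_0\sim N(\bar\mu,\bar\sigma^2)$. Let $\psi(x,t)$ be the best percentile among policies that go left, when $r_0$ has posterior mean $x$ after $t$ observations.

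A policy that goes right with probability $p$ has $\rho=(1-p)\rho^L+p\rho^R$, where $\rho^L$ and $\rho^R$ are the occupancies conditional on each choice. Since $\|\sigma\rho\|\ge(1-p)\|\sigma\rho^L\|$,

$$\psi\le G\le\max\{\psi,W(\mu)\}.\tag{4}$$

**Lemma 3.2:** *Assume (3), and suppose that $\psi\ge\varepsilon$ everywhere. Suppose also that whenever $|x-\bar\mu|\le4\bar\sigma$:*

*(i) every policy that goes left has posterior mean return at most $2.5\,\varepsilon$;*

*(ii) if $t<T$, one more observation of $r_0$ raises $\psi$ in expectation by at least $2\varepsilon e^{-\Lambda/2}$.*

*Then every depth-$k$ rule satisfies, for all $N\le T-k$,*

$$L_N\ \ge\ \mathbb E\,h(r)-\mathbb E\,h(\mu_N)\ >\ \varepsilon,$$

*where $\mu_N$ is the posterior mean vector after $N$ observations.*

*Proof.* Suppose that the first $t<N$ observations were all of $r_0$ and that $|x-\bar\mu|\le2\bar\sigma$. We show that the next observation is also of $r_0$.

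Let $k'\le k$ be the chosen horizon, and let $\Psi_i$ be the expectation of $\psi$ after $i$ more observations of $r_0$. By Chebyshev's inequality, $k'-1$ such observations leave the mean within $4\bar\sigma$ of $\bar\mu$ with probability at least $3/4$. By (ii) and Lemma 2.1(a),

$$\Psi_{k'}\ge\Psi_{k'-1}+\tfrac32\,\varepsilon e^{-\Lambda/2}.$$

The plan that observes only $r_0$ ends with $\mathbb E\,G\ge\Psi_{k'}$.

A plan that begins with any other pair observes $r_0$ at most $k'-1$ times. Appending observations of $r_0$ until there are exactly $k'-1$ cannot lower $\mathbb E\,\psi$, so this plan ends with $\mathbb E\,\psi\le\Psi_{k'-1}$. By (4), $G\le\psi+(W-\varepsilon)_+$. Lemma 3.1 then gives

$$\mathbb E\,G\le\Psi_{k'-1}+\varepsilon e^{-\Lambda/2}<\Psi_{k'},$$

so the plan is not optimal.

By Kolmogorov's maximal inequality, the posterior mean of $r_0$ stays within $2\bar\sigma$ of $\bar\mu$ forever with probability at least $3/4$. With at least this probability, then, the history at time $N$ contains no observation of a room and has $|x-\bar\mu|\le2\bar\sigma$. Given such a history, $h(r)$ has expectation above $3.98\,\varepsilon$, while $h(\mu_N)\le2.5\,\varepsilon$. Given any other history, $h(r)-h(\mu_N)$ has nonnegative expectation by Jensen's inequality. Since $\frac34\cdot1.48>1$ and $G(b_N)\le h(\mu_N)$, the claim follows. ∎

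### 3.2. The Case of a Risk-Averse Percentile

When $\kappa>0$, reducing the variance of the current policy always has value. That value decays only polynomially, so one state suffices for the left branch.

**Theorem 3.3:** *Let $\eta>1/2$ and assume (3). There is an instance with discount $1/2$ and at most two actions per state on which every depth-$k$ rule has $L_N>\varepsilon$ for all $N\le\exp(cn^2/(k\varepsilon^2))$.*

*Proof.* Let left have known reward $0$ and lead to an absorbing state with two actions. One has known reward $2\varepsilon$. The other has reward $r_0$, with $\bar\mu=4\varepsilon$ and $\bar\sigma=\varepsilon/(4+\kappa)$. The instance uses $2m+4\le n$ pairs, and

$$\psi(x,t)=\tfrac12\max\big\{2\varepsilon,\ x-\kappa(\bar\sigma^{-2}+t)^{-1/2}\big\}\ge\varepsilon .$$

Let $|x-\bar\mu|\le4\bar\sigma$. Then $x\le5\varepsilon$, which gives (i). The second term in the maximum is at least $3\varepsilon$, so one more observation gains at least

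$$\frac\kappa2\Big[(\bar\sigma^{-2}+t)^{-1/2}-(\bar\sigma^{-2}+t+1)^{-1/2}\Big]\ \ge\ \frac\kappa4(\bar\sigma^{-2}+t+1)^{-3/2}.$$

Take $T=\lceil e^{\Lambda/4}\rceil$. By (3) and $\Lambda\ge5m$, both $\bar\sigma^{-2}$ and $2k$ are at most $T$. For $t<T$, the gain is thus at least $\frac\kappa4(2T)^{-3/2}$, which exceeds $2\varepsilon e^{-\Lambda/2}$ for large $n$. Lemma 3.2 applies to all $N\le T/2$. ∎

Delage and Mannor also propose a closed-form lower bound on the value of information, obtained by holding the current optimal occupancy $\rho^*$ fixed. It equals $\kappa(\|\sigma\rho^*\|-\|\sigma'\rho^*\|)$, where $\sigma'$ is the updated standard deviation.

**Corollary 3.4:** *Let $\eta>1/2$. On the instance of Theorem 3.3, the rule that maximizes this closed form has $L_N>\varepsilon$ for every $N$.*

*Proof.* While no room has been observed and $|x-\bar\mu|\le2\bar\sigma$, the optimal policy goes left and collects $r_0$. The closed form is then positive for $r_0$ and zero for every other pair. The last paragraph of the proof of Lemma 3.2 applies for every $N$. ∎

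### 3.3. The Case of the Median

When $\kappa=0$, an observation has value only through the chance that it changes the optimal policy. We therefore build a left branch in which exponentially many policies are each optimal on a short interval of values of $r_0$.

For $p\in[0,1]$, let

$$\phi_p(x)=px+p(1-p)=y^2-(p-y)^2,\qquad y=\tfrac{x+1}2 .$$

Let $A_i(x)$ be the maximum of $\phi_p(x)$ over the multiples $p$ of $2^{-i}$ in $[0,1]$. Let $B_i(x)$ be the maximum over the odd multiples of $2^{-(i+1)}$ in $[0,1]$.

**Lemma 3.5:** *There is an MDP with discount $1/2$, at most two actions per state and $3m+5$ pairs, in which one reward equals $x$, all other rewards are constants, and one state has optimal normalized value $2^{-(m+1)}A_m(x)$ for every real $x$.*

*Proof.* We have $A_0=\max\{0,x\}$ and $B_0=x/2+1/4$. We claim that

$$A_{i+1}=\max\{A_i,B_i\},\qquad B_{i+1}=\tfrac12(A_i+B_i)+4^{-(i+2)}.\tag{5}$$

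The first identity is immediate. For the second, note that each maximum is attained at the allowed $p$ nearest to $y$. Take consecutive multiples $p,p'$ of $2^{-(i+1)}$ that enclose $y$, or the first or last such pair in $[0,1]$ if $y\notin[0,1]$. One of them attains $A_i$, the other attains $B_i$, and their midpoint attains $B_{i+1}$. Finally,

$$\tfrac12(\phi_p+\phi_{p'})=\phi_{(p+p')/2}-4^{-(i+2)}.$$

Now take two absorbing states, each with one action, with rewards $x$ and $0$. Add states $\mathsf a_i,\mathsf b_i$ for $0\le i\le m$ as follows.

- State $\mathsf a_0$ chooses between the two absorbing states, with reward $0$.
- State $\mathsf b_0$ moves to one of them uniformly at random, with reward $1/4$.
- State $\mathsf a_{i+1}$ chooses between $\mathsf a_i$ and $\mathsf b_i$, with reward $0$.
- State $\mathsf b_{i+1}$ moves to $\mathsf a_i$ or $\mathsf b_i$ uniformly at random, with reward $2^{-(i+1)}4^{-(i+2)}$.

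The normalized value of an action is half its reward plus half the expected value of the next state. By (5) and induction, $\mathsf a_i$ and $\mathsf b_i$ have values $2^{-(i+1)}A_i$ and $2^{-(i+1)}B_i$. ∎

**Theorem 3.6:** *Let $\eta=1/2$ and assume (3). There is an instance with discount $1/2$ and at most two actions per state on which every depth-$k$ rule has $L_N>\varepsilon$ for all $N\le e^{cn}$.*

*Proof.* Let left have known reward $2\varepsilon$ and lead to $\mathsf a_m$, with the reward $x$ replaced by $r_0\sim N(0,1/16)$. The instance uses $5m+7\le n$ pairs, and

$$\psi(x,t)=\varepsilon+2^{-(m+2)}A_m(x)\ge\varepsilon .$$

The window in Lemma 3.2 is $[-1,1]$. There $A_m\le1$, and $2^{-(m+2)}\le\varepsilon$ by (3). This gives (i).

The lines $\phi_p$ and $\phi_{p'}$ cross at $x=p+p'-1$, so

$$A_m(x)=2^{-m}\sum_{i=0}^{2^m-1}(x-x_i)_+,\qquad x_i=(2i+1)2^{-m}-1 .$$

Every $x\in[-1,1]$ is within $2^{-m}$ of some $x_i$. Take $T=2^m-16$. For $t<T$, the next observation of $r_0$ moves $x$ with standard deviation $s\ge1/(17+t)\ge2^{-m}$.

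No hinge $(x-x_i)_+$ decreases in expectation. The nearest one increases by

$$\mathbb E(sZ-|x-x_i|)_+\ge2^{-m}\,\mathbb E(Z-1)_+\ge2^{-m}/13 .$$

Hence $\psi$ gains at least $8^{-m}/52$. Since $\Lambda\ge5m$ and $\log8<5/2$, this exceeds $2\varepsilon e^{-\Lambda/2}$ for large $n$. Finally, (3) gives $2k\le T$, so Lemma 3.2 applies to all $N\le T/2$. ∎

## 4. Matching Upper Bounds

### 4.1. The Case of Limited Lookahead

We first show that no MDP hides information from short plans better than the rooms do, up to a constant in the exponent.

**Lemma 4.1:** *Assume (3). There is a constant $C_1$ such that, with $z^2=C_1n^2/(k\varepsilon^2)$ and $\lambda=e^{-2z^2}$, every belief with $U_k(b)\le\lambda$ has $\ell(b)\le\varepsilon/2$.*

*Proof.* Let $\rho^*$ maximize $g_b$, and write $r=\mu+\sigma Z$. Then

$$\ell(b)=\mathbb E[h(r)-r\cdot\rho^*]+\kappa\|\sigma\rho^*\|.\tag{6}$$

*The second term.* Observing the pair with the largest $\sigma_j\rho_j^*$ lowers $\|\sigma\rho^*\|^2$ by

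$$s_j^2\rho_j^{*2}\ge(\sigma_j\rho_j^*)^4/2\ge\|\sigma\rho^*\|^4/(2n^2).$$

This observation has value at least $\kappa\|\sigma\rho^*\|^3/(4n^2)$. Hence $\kappa\|\sigma\rho^*\|\le(4\kappa^2n^2\lambda)^{1/3}$.

*The first term.* Split the pairs into $H=\lceil n/k\rceil$ groups of size at most $k$, and let $\nu=\max\{1,\lfloor k/n\rfloor\}$. Then $\nu/H\ge k/(2n)$. Observing each pair of one group $\nu$ times takes at most $k$ observations. It shifts the means in that group independently, with standard deviations

$$u_j=\frac{\sqrt\nu\,\sigma_j^2}{\sqrt{1+\nu\sigma_j^2}} .$$

Fix $\rho\in K$, and put $d=\rho-\rho^*$ and $\Delta=G(b)-g_b(\rho)\ge0$. For a group $I$, let $w_I^2=\sum_{j\in I}u_j^2d_j^2$. Choosing the better of $\rho$ and $\rho^*$ after observing the group shows that

$$\lambda\ge\mathbb E(w_IZ-\Delta)_+\ge(zw_I-\Delta)\,\mathbb P(Z\ge z).$$

By (2), $zw_I\le\Delta+e^{-z^2}$. With $w=\|ud\|$ and $y=z/\sqrt H$, it follows that

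$$yw\le\Delta+e^{-z^2}.\tag{7}$$

Let $\gamma_j=|Z_j|+\kappa$. Since $\mu\cdot d\le-\Delta+\kappa\|\sigma d\|$, we have

$$r\cdot d\le\sum_j\gamma_j\sigma_j|d_j|-\Delta.$$

The definition of $u_j$ gives $\sigma_j^2\le u_j/\sqrt\nu+u_j\sigma_j$, and hence $\sigma_j\le u_j+(u_j/\sqrt\nu)^{1/2}$. Using $\|d\|_1\le2$ and the Cauchy–Schwarz inequality,

$$\sum_j\gamma_j\sigma_j|d_j|\ \le\ \|\gamma\|\,w+\sqrt2\,\nu^{-1/4}\|\gamma\|_4\sqrt w\ \le\ \Big(\|\gamma\|+\frac y2\Big)w+\frac{\|\gamma\|_4^2}{y\sqrt\nu}.$$

If $\|\gamma\|\le y/2$, then (7) gives $r\cdot d\le\|\gamma\|_4^2/(y\sqrt\nu)+e^{-z^2}$ for all $\rho\in K$ at once. In any case $r\cdot d\le2\|\gamma\|$. Substituting in (6),

$$\ell(b)\le\frac{\mathbb E\|\gamma\|_4^2}{y\sqrt\nu}+e^{-z^2}+2\,\mathbb E\big[\|\gamma\|\,\mathbf 1\{\|\gamma\|>y/2\}\big]+(4\kappa^2n^2\lambda)^{1/3}.$$

We have $\mathbb E\|\gamma\|_4^2\le C\sqrt n$ and $y\sqrt\nu\ge\sqrt{C_1n/2}/\varepsilon$. The first term is thus at most $C\varepsilon/\sqrt{C_1}$.

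Since $\mathbb E\,e^{\|\gamma\|^2/8}\le C^n$, the third term is at most $C^ne^{-y^2/64}$. Under (3), $z^2\ge y^2\ge C_1n/2$ and $\varepsilon\ge e^{-n}$. A sufficiently large $C_1$ therefore makes each of the four terms at most $\varepsilon/8$. ∎

Run the block rule for $T$ rounds. Call a round *active* if it starts with $U_k>\lambda$, and let $\mathcal A$ be the number of active rounds. Stop the supermartingale $\ell(b_t)$ at the start of the first inactive round, if there is one. Lemma 4.1 gives

$$L_{kT}\le\frac\varepsilon2+D\,\mathbb P(\mathcal A=T)\le\frac\varepsilon2+\frac{D\,\mathbb E\mathcal A}T.\tag{8}$$

**Theorem 4.2:** *Let $\eta>1/2$ and assume (3). Then $N_k(n,\varepsilon)=\exp\Theta(n^2/(k\varepsilon^2))$.*

*Proof.* Each active round lowers $\ell$ by more than $\lambda$ in expectation, so $\mathbb E\mathcal A\le D/\lambda$. By (8), $T=\lceil2D^2/(\varepsilon\lambda)\rceil$ rounds suffice. Under (3), the factors $k$, $D$ and $1/\varepsilon$ are $e^{O(n)}$, and $n\le n^2/(k\varepsilon^2)$. This proves the upper bound. Theorem 3.3 is the lower bound. ∎

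For $\kappa=0$ there are far fewer active rounds. Each one must disturb a near tie between two deterministic policies, and a martingale cannot stay near a tie for long.

**Theorem 4.3:** *Let $\eta=1/2$ and assume (3). Then $N_k(n,\varepsilon)=\exp\Theta(n)$.*

*Proof.* Theorem 3.6 is the lower bound. For the upper bound, put

$$Q=2^n,\qquad \zeta=\sqrt{2\log(2Q/\lambda)},\qquad\theta=\frac1{2Q(\zeta+2)^2}.$$

For a difference $d$ of two vertices of $K$, consider the martingale $X=\mu\cdot d$. Let $v\le4$ be the largest total conditional variance that the next $k$ observations can give it. Variances depend only on observation counts, so $v$ is attained by a fixed list of observations. By (1), $v$ never increases, and after $t$ observations it is at least $(t+1)^{-2}$ times its initial value.

*Step 1: every active round has a near tie.* Let $\rho^*$ be an optimal vertex at the start of the round. Write $X$ and $X'$ for the values of $\mu\cdot d$ at the start and end of the round. Then $U_k\le\sum_d\mathbb E(X')_+$, where the sum is over $d=\rho-\rho^*$ with $\rho$ a vertex.

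Charge the round to a $d$ with $\mathbb E(X')_+\ge U_k/Q$. For this $d$ we have $X\le0$ and $v>0$. Let $F(x)=\mathbb E(x+\sqrt vZ)_+$. Lemma 2.1(b) gives $\mathbb E(X')_+\le F(X)$, and the fixed list attaining $v$ shows that $F(X)\le U_k$. Thus $F(X)>\lambda/Q$, and (2) yields

$$|X|\le\zeta\sqrt v,\qquad \mathbb E(X')_+\ge F(X)/Q.\tag{9}$$

*Step 2: the round disturbs this tie.* Let $\mathcal E$ be the event that the conditional variances of the increments of $\mu\cdot d$ in this round total more than $\theta^2v$. Let $X^\circ$ be the value of $\mu\cdot d$ just before the observation that crosses this threshold, and put $X^\circ=X'$ if there is none. The variance of an increment is known before the observation is made, so this is a stopping time. By Lemma 2.1(b),

$$\mathbb E(X')_+\le\mathbb E(X^\circ)_++\mathbb E[\mathbf 1_{\mathcal E}F(X^\circ)].\tag{10}$$

Since $X\le0$, the first term is at most $\mathbb E(X+\theta\sqrt vZ)_+\le\theta F(X)$.

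The function $F$ is log-concave, being a convolution of log-concave functions. Hence $F(X^\circ)\le F(X)e^{\beta(X^\circ-X)}$, where

$$0\le\beta=(\log F)'(X)\le\frac1{\sqrt v}\log\frac{F(X)}{F(X-\sqrt v)}\le\frac{(\zeta+2)^2}{\sqrt v}.$$

The last inequality uses $F(X)\le\sqrt v$, the bound $F(X-\sqrt v)\ge\sqrt v\,\mathbb P(Z\ge\zeta+2)$, and (2).

Lemma 2.1(b) now gives

$$\mathbb E\,F(X^\circ)^2\le F(X)^2e^{2\beta^2\theta^2v}\le2F(X)^2.$$

Combining (9), (10) and Cauchy–Schwarz, we get $1/Q\le\theta+\sqrt{2\,\mathbb P(\mathcal E)}$. So $\mathbb P(\mathcal E)\ge1/(8Q^2)$, and

$$\mathbb E(X'-X)^2\ge\frac{\theta^2v}{8Q^2}.\tag{11}$$

*Step 3: counting.* Fix $d$. Divide the rounds into phases according to the interval $(w/2,w]$ that contains $\sqrt v$ at the start of the round, where $w$ runs through successive halvings of the initial $\sqrt v$. There are at most $1+\log_2(kT)$ phases, and their endpoints are stopping times.

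Within one phase, put

$$a=\frac{\theta^2}{32Q^2},\qquad R=w\sqrt{6/a}\ge\zeta w,\qquad \chi(x)=\sqrt{x^2+R^2}.$$

The function $\chi$ is convex and 1-Lipschitz, and $\chi''\ge1/(12R)$ on $[-2R,2R]$.

In a round charged to $d$, (9) gives $|X|\le R$ and (11) gives $\mathbb E(X'-X)^2\ge aw^2$. Lemma 2.1(b) gives $\mathbb E(X'-X)^4\le3w^4$. Therefore

$$\mathbb E\chi(X')-\chi(X)\ge\frac{\mathbb E[(X'-X)^2\,\mathbf 1\{|X'-X|\le R\}]}{24R}\ge\frac{aw^2-3w^4/R^2}{24R}\ge\frac{a^{3/2}w}{120}.$$

In all other rounds the expected change of $\chi$ is nonnegative. Over the whole phase, the change of $X$ has second moment at most $Tw^2$, so $\chi$ grows by at most $w\sqrt T$ in expectation. The expected number of rounds charged to $d$ in this phase is thus at most $120\,a^{-3/2}\sqrt T$.

Summing over the phases and the at most $Q^2$ differences,

$$\mathbb E\mathcal A\le120\,Q^2a^{-3/2}\sqrt T\,\big(1+\log_2(kT)\big).$$

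Under (3), each of $Q$, $1/a$, $k$, $D$ and $1/\varepsilon$ is $e^{O(n)}$. By (8), $T=\lceil e^{Cn}\rceil$ rounds suffice. ∎

### 4.2. Efficient Learning with Full Lookahead

Observing all pairs equally often reaches loss $\varepsilon$ with $O(n\log n/\varepsilon^2)$ observations. To locate the critical depth up to a constant factor, we must remove the logarithm.

**Theorem 4.4:** *For $\eta\in[1/2,1)$, large $n$ and $0<\varepsilon\le1/20$, we have $N^*(n,\varepsilon)=\Theta(n/\varepsilon^2)$. Consequently, if $k\ge Cn/\varepsilon^2$, the block rule has loss at most $\varepsilon$ after its first round.*

*Proof.* For the lower bound, use the two-branch MDP with a left branch of known return $\varepsilon$. A strategy with $k=\lfloor c_0n/\varepsilon^2\rfloor$ observations is a plan of length $k$. By (4) and Lemma 3.1, it ends with $\mathbb E\,G\le2\varepsilon$, whereas $\mathbb E\,h(r)>3.98\,\varepsilon$.

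For the upper bound, let $\rho^*(r)$ be a vertex that maximizes $r\cdot\rho$, with ties broken in a fixed order. Draw a pair $J$ from the distribution $\rho^*(r)$, independently of the noise. Write $\mathbb E_t$ for expectation given the current history, and set

$$p_j=\mathbb E_t\mathbf 1\{J=j\},\quad c_j=\mathbb E_t[\mathbf 1\{J=j\}(r_j-\mu_j)],\quad e_j=\mathbb E_t[\mathbf 1\{J=j\}(r_j-\mu_j)^2].$$

Then $p=\mathbb E_t\rho^*(r)$ lies in $K$, and

$$\mathbb E_t\,h(r)-\mu\cdot p=\sum_jc_j.$$

The strategy has three stages and an integer parameter $M$.

*Stage 1.* Observe each pair until its sample mean and its posterior mean differ by at most $1$.

Consider a pair with prior $N(\mu^0,\sigma^2)$. After $i$ observations with sample mean $\bar Y_i$, its posterior mean is $\omega_i\mu^0+(1-\omega_i)\bar Y_i$, where $\omega_i=1/(1+i\sigma^2)$. The difference $\omega_i(\bar Y_i-\mu^0)$ is centered Gaussian with variance at most $1/i$. So the pair needs more than $i$ observations with probability at most $e^{-i/2}$. These counts are independent across pairs. By the exponential Markov inequality, Stage 1 uses more than $M$ observations with probability at most $C^ne^{-M/4}$.

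Let $\xi_j=\sup_i|\bar Y_i-r_j|$. It is independent of $(r,J)$, and $\mathbb E\,\xi_j^2\le4$ by Doob's inequality for reverse martingales. When Stage 1 leaves pair $j$, we have $\omega_i|r_j-\mu^0|\le1+\xi_j$. Since $\omega_i$ never increases, $|r_j-\mu_j|\le1+2\xi_j$ from then on. At every later time, therefore,

$$\mathbb E\sum_je_j=\mathbb E(r_J-\mu_J)^2\le25.\tag{12}$$

*Stage 2.* Put $x_j=p_j+1/n$. Let $\Gamma_j$ be the random factor by which $x_j$ changes if $j$ is observed next, so that $\mathbb E_t\Gamma_j=1$. Let $\delta_j=-\mathbb E_t\log\Gamma_j$, and observe a pair attaining $\delta=\max_j\delta_j$.

The potential $\sum_j\log(nx_j)$ lies in $[0,n]$. Each step lowers it by at least $\delta$ in expectation, because every $x_j$ is a martingale and the logarithm is concave. Hence there is a deterministic number of steps, less than $M$, after which $\mathbb E\,\delta\le n/M$. End Stage 2 there.

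To bound $c_j$ at this time, let $Y$ be a further observation of $j$ minus $\mu_j$. Then $\mathbb E_tY=0$, $\mathbb E_tY^2\le2$, and

$$c_j=x_j\,\mathbb E_t[(\Gamma_j-1)Y].$$

We also have

$$\mathbb E_t(\sqrt{\Gamma_j}-1)^2=2\,\mathbb E_t(1-\sqrt{\Gamma_j})\le\delta_j$$

and

$$x_j\,\mathbb E_t[(\Gamma_j+1)Y^2]=(p_j+e_j)+\Big(\frac1n+x_j\Big)\mathbb E_tY^2\le4x_j+e_j .$$

Factor $\Gamma_j-1=(\sqrt{\Gamma_j}-1)(\sqrt{\Gamma_j}+1)$ and use $(\sqrt{\Gamma_j}+1)^2\le2(\Gamma_j+1)$. Cauchy–Schwarz gives $c_j^2\le2\delta\,x_j(4x_j+e_j)$.

Since $\sum_jx_j=2$, two more applications of Cauchy–Schwarz and (12) give

$$\mathbb E\sum_jc_j\le2\,\mathbb E\sqrt{\delta\Big(8+\sum_je_j\Big)}\le12\sqrt{n/M}.$$

*Stage 3.* Freeze $p$ and observe each pair $j$ another $\lceil Mp_j\rceil$ times. This leaves the expectation of $\mu\cdot p$ unchanged and makes $\|\sigma p\|^2\le1/M$.

Abort the strategy if Stage 1 has not finished after $M$ observations. The resulting strategy uses at most $3M+n$ observations. Since $0\le\ell\le D$, its loss is at most

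$$12\sqrt{n/M}+\kappa/\sqrt M+DC^ne^{-M/4}.$$

This is at most $\varepsilon$ when $M$ is a sufficiently large constant multiple of $n/\varepsilon^2$.

Finally, the first round of the block rule is optimal among all strategies with at most $k$ observations. This proves the last claim. ∎

## 5. Discussion

Delage and Mannor note that their rule can stop too early when a series of observations would be useful and no single one is. Such nonconcavity of the value of information is classical (Radner & Stiglitz, 1984; Frazier & Powell, 2010). Lemmas 3.1 and 4.1 determine how large the effect can be in an MDP, at each depth in the range (3). The lower bounds show that the difficulty persists when observations are free and the rule never stops. They also hold for the mean return of any final policy, since Lemma 3.2 bounds $\mathbb E\,h(r)-\mathbb E\,h(\mu_N)$.

Several ingredients have precedents.

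- A polynomially small gain competing with a Gaussian tail, as in Theorem 3.3, also drives the logarithmic sampling rates that Ryzhov (2016) derives for expected improvement on a fixed set of alternatives.
- Recursion (5) adapts the sawtooth approximation of the square function (Yarotsky, 2017) to the maxima and averages available in an MDP. Ben-Tal and Nemirovski (2001) use a related folding to approximate the disc by a small linear program.
- For a single state, the order $n/\varepsilon^2$ is known from PAC best-arm identification (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004).
- Stage 2 of Theorem 4.4 adapts the information-ratio argument of Russo and Van Roy (2016). Replacing entropy by other potentials follows Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020).

The results are worst-case statements for large $n$. The hard instances mix known and uncertain rewards, and they do not conflict with the good performance that Delage and Mannor report on small random MDPs. For $k>1$, our upper bounds on lookahead concern the block rule, while the lower bounds cover every depth-$k$ rule. We count observations and make no claim about computation time. Correlated rewards and uncertain transitions are not treated.
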